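# Stable Deterministic Sparse Fourier Recovery from $B\exp(O((\log\log N)^{3/2}))$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper removes the quadratic dependence on sparsity from the sample and runtime bounds for deterministic, noise-stable sparse Fourier recovery. Iwen and Spencer [1] determined the cost of the Deterministic Sparse Fourier Transform (DSFT) on an $N$-bandwidth signal with $B$ non-zero frequencies: both its sample count and its runtime are $B^2\,\mathrm{polylog}(N)$. For all $N$ and $B\le N$, we construct an explicit set of $B\exp(O((\log\log N)^{3/2}))$ points of the Nyquist grid. From samples of any $N$-bandwidth signal $f$ at these points, a deterministic algorithm returns a $B$-term spectrum. Its $\ell_1$ error is at most $1+\epsilon$ times the best possible, plus $\eta\|\hat f\|_1$, plus a term proportional to the sample noise. Here $\epsilon>0$ is fixed and $\eta>0$ is arbitrary. When $\eta$ is inverse polynomial in $N$, the algorithm takes $B\exp(O((\log\log N)^{5/2}))$ operations, including the construction of the sample set.

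**Index Terms**—Sparse Fourier transforms, Deterministic algorithms, Compressed sensing, Condensers, Entropy

## I. INTRODUCTION

A signal of bandwidth $N$ with $B\ll N$ significant frequencies can be approximated by randomized algorithms with $B\,\mathrm{polylog}(N)$ samples and operations [9]. The problem is much harder when one explicit sample set must serve all signals with no chance of failure. Prony's method recovers an exactly $B$-sparse spectrum from $2B$ exact samples, but it can amplify errors exponentially in $B$ [18]. We are interested in methods that tolerate noise and small additional frequencies.

DSFT [2] hashes frequencies modulo primes, and Iwen and Spencer [1] found its precise cost. For $B=\Theta(N^\alpha)$ with $\alpha<1/2$, it takes $\Theta(B^2\log^3N/\log\log N)$ samples and $\Theta(B^2\log^4N/\log\log N)$ time. Later work added error guarantees for arbitrary signals [3] and moved the samples onto the Nyquist grid [4]. Li and Nakos [5] obtained $O(B^2\log^2N)$ samples and $O(B^2\log^3N)$ time when $N$ is a power of two and the signal-to-noise ratio is polynomial. These bounds, and those of Akavia [6], are at least quadratic in $B$. Subquadratic bounds are available for structured supports [7]. The closest result in spirit is that of Cheraghchi and Indyk [8], who use the condensers of [10] to compute sparse Walsh–Hadamard transforms in time $B^{1+\gamma}(\log N)^{O(1/\gamma)}$. Their method depends on the subspaces of $\mathbb F_2^n$, and so does not apply to the ordinary Fourier transform.

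We give a deterministic algorithm for the ordinary Fourier transform with an $\ell_1$ error guarantee. It uses $B\exp(O((\log\log N)^{3/2}))$ samples. At inverse polynomial accuracy it takes $B\exp(O((\log\log N)^{5/2}))$ time. Theorems 11 and 12 give the full statements.

As in [8], we use an expanding family of hash functions and decode iteratively. The main task is to construct hash functions that Fourier samples can simulate. Ours add shifted blocks of a frequency's binary digits to one another until the information in a frequency set has collected in the lowest digits. Several ingredients have precedents. Moving entropy by addition underlies polar codes [12]. Pseudorandom shifts appear in the dimension expanders of [13], and related linear condensers appear in [14]. Correcting the errors of earlier rounds while later rounds proceed is an idea from the AKS sorting network [11].

## II. PRELIMINARIES

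Let $f(t)=\sum_{-N/2<\omega\le N/2}\hat f(\omega)e^{i\omega t}$. Write $[Q]=\{0,\dots,Q-1\}$ and $e(u)=e^{2\pi iu}$. We sample only at points $2\pi\tau/N$ with $\tau\in\mathbb Z$, so we may reduce frequencies modulo $N$ and regard $x=\hat f$ as a vector indexed by $[N]$. The samples are then values of
$$f_x(\tau)=\sum_{\omega\in[N]}x_\omega\, e(\omega\tau/N).$$
Let $\mathrm{tail}_B(x)$ be the $\ell_1$ distance from $x$ to the nearest $B$-sparse vector. Logarithms, entropy $H$ and mutual information $I$ are to base 2. Put
$$n=\lceil\log N\rceil,\qquad T=\log n .$$
We assume that $N$ is large, since a full DFT handles bounded $N$. Runtime counts arithmetic operations and comparisons, together with evaluations of elementary functions and of the fixed window functions $\phi,\hat\phi$ of Section III.

A *program* takes an integer input and creates integer registers using two instructions. It may form a fixed integer linear combination of earlier registers. It may also *split* a register $v$ by a fixed modulus $Q$, which produces $\rho$ and $q$ with $v=\rho+Qq$ and $\rho\in[Q]$. Each split will cost a constant factor in the number of samples, so we count splits. Cutting an integer into $O(1)$ blocks of binary digits, and reassembling them in any order, takes $O(1)$ splits.

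Digits are numbered from the least significant, which has position 0. The *$c$-prefix* of $v$ is $v\bmod 2^c$. An *$(L,k)$-sorter with loss $g$* is a list of permutations of $[2^L]$, each given by a program, such that every $S\subseteq[2^L]$ with $|S|\le2^k$ satisfies
$$|\Phi(S)\bmod 2^k|\ge 2^{-g}|S|$$
for at least one member $\Phi$. We write $\mathrm{Sort}(a,\lambda,R)$ for the following assertion:

> For all $0\le k\le L\le n$, one can construct in time $(2^\lambda n)^{O(1)}$ an $(L,k)$-sorter with loss $2^{-a}L+\lambda$. It has at most $2^\lambda$ members, each with at most $R$ splits.

**Fact 1.** *Take an $(L,k)$-sorter with loss $g$, and a set $S\subseteq[2^L]$ with $|S|\le2^{k+g'}$, where $g'\ge0$. One can assign a member $\Phi_v$ to each $v\in S$ so that the map $v\mapsto(\Phi_v,\ \Phi_v(v)\bmod2^k)$ is at most $\lceil2^{g+g'}\rceil$-to-one.*

Indeed, every $S'\subseteq S$ has a subset of size $\min(|S'|,2^k)\ge2^{-g'}|S'|$. Hence $S'$ reaches at least $2^{-g-g'}|S'|$ pairs, and Hall's theorem applies.

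The following example is our basic permutation. Cut $v\in[2^L]$ into a block $u$ of $\kappa$ digits, blocks $A_1,\dots,A_t$ of $s'$ digits each, and the remaining digits $V$. Given shifts $\sigma_1,\dots,\sigma_t\ge0$, replace $A_i$ by
$$Z_i=(A_i+2^{\sigma_i}u)\bmod 2^{s'},\tag{1}$$
and move $u$ to the top $\kappa$ positions. We ask how much is lost if $u$ is then forgotten.

Suppose that a *predictor* guesses each digit of $A_i$ from $V$ and the lower digits of $A_i$. Let $M_i(v)$ be the set of positions where it errs. If we know $Z_i$ and the $j$-prefix of $u$, then we know the $(j+\sigma_i)$-prefix of $A_i$. We also know the sum modulo 2 of the next digit of $A_i$ and the digit $u_j$. The predictor therefore casts a vote for $u_j$, and this vote is correct unless $j+\sigma_i\in M_i(v)$. If $j+\sigma_i\ge s'$, it simply votes 0.

Let $E(v)$ be the set of $j\in[\kappa]$ at which the majority vote differs from $u_j$, with ties going to 0. Decoding $u$ one digit at a time shows that $V,Z_1,\dots,Z_t$ and $E(v)$ determine $v$. Counting the possible sets $E(v)$ gives the next fact.

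**Fact 2.** *Let $0<k\le\kappa$ be real. Among the $v$ with $|E(v)|\le k$, at most $(3\kappa/k)^k$ have images with any given $(L-\kappa)$-prefix.*

Predictors are used only in the analysis. The shifts come from the following standard construction, which follows from Hoeffding's inequality and the method of conditional expectations (see [16]).

**Fact 3.** *Let $0<\delta<1$. There is a $D=O(T/\delta^2)$ such that, for every $1\le s\le n$, one can find in time $(nD)^{O(1)}$ a list of $D$ elements of $[s]$ whose uniformly random entry $\sigma$ satisfies $|\mathbb E\,e(j\sigma/s)|\le\delta$ for all $j\not\equiv0\pmod s$.*

By Fourier inversion, $\sigma$ takes each value with probability at most $1/s+\delta$. By Parseval's identity, every $G:\mathbb Z_s\to\mathbb R$ with mean $\bar G$ satisfies
$$\sum_{j}\big(\mathbb E_\sigma G(j+\sigma)-\bar G\big)^2\le\delta^2\sum_jG(j)^2.\tag{2}$$
Random shifts also occur only in the analysis, since a sorter lists all possible choices.

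Section III constructs sorters with few members and few splits, and shows how to simulate them with samples of $f$. Section IV derives the sample and runtime bounds. Section V discusses exactly sparse signals and the limits of the method, and Section VI concludes.

## III. REQUIRED LEMMAS

The first two lemmas treat blocks with very little entropy and blocks with nearly full entropy. In both, $\theta_0$ is a sufficiently small absolute constant, the shifts come from Fact 3, and
$$0<\theta\le\theta_0,\qquad 1\le g\le\theta^8L,\qquad L\le n,\qquad \delta\le\theta^8/T.\tag{3}$$

**Lemma 4.** *Assume (3) and let $s=\lfloor L/7\rfloor$. There are permutations $\Phi_\sigma$ of $[2^L]$ with $O(1)$ splits, indexed by triples $\sigma$ of independent shifts in $[s]$, with the following property. Every $S\subseteq[2^L]$ with $|S|\le2^g$ has subsets $S_\sigma$ such that*

- *each $v\in S$ lies in $S_\sigma$ with probability at least $1-\theta$, and*
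- *at most $2^{\theta g}$ elements of $\Phi_\sigma(S_\sigma)$ share an $(L-s)$-prefix.*

*Proof:* Use (1) with $t=3$, $\kappa=s$ and $s'=2s$. We predict by the halving rule [15]: guess the most common next digit of $A_i$ among the elements of $S$ that match the digits of $A_i$ seen so far. Each error at least halves the number of matching elements, so $|M_i(v)|\le g$ for $v\in S$.

Fix $v\in S$, and let $m_i(j)=\Pr[j+\sigma_i\in M_i(v)]$. Apply (2) to the function that counts the elements of $M_i(v)$ in each class modulo $s$. This function is at most 2 and has sum at most $g$. With $\rho=g/s$, we obtain
$$\sum_jm_i(j)^2\le(\rho+2\delta^2)g.$$
A wrong majority needs two wrong votes, and the votes are independent. By the Cauchy–Schwarz inequality, $\mathbb E|E(v)|\le3(\rho+2\delta^2)g$.

Put $k=3(\rho+2\delta^2)g/\theta\le s$ and $S_\sigma=\{v\in S:|E(v)|\le k\}$. Markov's inequality gives the first claim. Since $3s/k\le\rho^{-2}$ and $1/n\le\rho=O(\theta^8)$, we have
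$$k\log(3s/k)\le2k\log(1/\rho)=O\big((\sqrt\rho+\delta^2T)g/\theta\big)=O(\theta^3g).$$
This is at most $\theta g$, so Fact 2 gives the second claim. ∎

**Lemma 5.** *Assume (3) and let $s=\lfloor L/3\rfloor$. There are permutations $\Psi_\sigma$ of $[2^L]$ with $O(1)$ splits, indexed by a shift $\sigma\in[s]$, with the following property. Let $(U,W)$ be a finitely supported random pair, independent of $\sigma$, with $W\in[2^L]$ and $H(W|U)\ge L-g$. Let $Z$ be the $s$-prefix of $\Psi_\sigma(W)$, and let $p_\sigma(\cdot|U)$ be its law given $\sigma$ and $U$. Then, with probability at least $1-\theta$ over $\sigma,U,W$,*
$$p_\sigma(Z|U)\le(8/\theta)^2\,2^{-s+\theta g}.$$

*Proof:* Let $X$ be the lowest $s$ digits of $W$, and let $Y$ be the next $2s$ digits. The map $\Psi_\sigma$ replaces $X$ by
$$Z=(X+\lfloor Y/2^\sigma\rfloor)\bmod2^s.$$
Since $H(X,Y|U)\ge3s-g$, each of $s-H(X|Y,U)$, $\ 2s-H(Y|X,U)$ and $I(X;Y|U)$ is at most $g$.

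Let $\mathcal F_{j,l}$ be generated by $U$, the $j$-prefix of $X$ and the $l$-prefix of $Y$. Conditionally on $\mathcal F_{j,l}$, let $\alpha_{j,l}$ and $\beta_{j,l}$ be the means of $(-1)^{X_j}$ and $(-1)^{Y_l}$, and let $c_{j,l}$ be their covariance. For fixed $\sigma$, put $\chi_j=(-1)^{Z_j}$ and $\mu_j=\mathbb E[\chi_j|\mathcal F_{j,j+\sigma}]$. The carry into position $j$ is $\mathcal F_{j,j+\sigma}$-measurable, so
$$\mu_j=\pm(\alpha_{j,j+\sigma}\beta_{j,j+\sigma}+c_{j,j+\sigma}).$$

We first bound the covariances. Pinsker's inequality, followed by the chain rule in both indices, gives
$$\sum_{j,l}\mathbb E\,c_{j,l}^2\le2\sum_{j,l}I(X_j;Y_l|\mathcal F_{j,l})=2I(X;Y|U)\le2g.$$
Averaging over the shift, we get
$$\mathbb E\sum_jc_{j,j+\sigma}^2\le2g(1/s+\delta).\tag{4}$$

Next let $\alpha_j^*=\max_{0\le l\le2s}|\alpha_{j,l}|$ and $\beta_l^*=\max_{0\le j\le s}|\beta_{j,l}|$. These do not depend on $\sigma$. Since $\alpha_{j,l}$ is a martingale in $l$, the inequalities of Doob and Pinsker give
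$$\sum_j\mathbb E(\alpha_j^*)^2\le4\sum_j\mathbb E\,\alpha_{j,2s}^2\le8\big(s-H(X|Y,U)\big)\le8g.$$
In the same way, $\sum_l\mathbb E(\beta_l^*)^2\le8g$. So, with probability at least $1-\theta/4$, both $\sum_j(\alpha_j^*)^2$ and $\sum_l(\beta_l^*)^2$ are at most $g'=64g/\theta$. For each such outcome of $(U,W)$, apply (2) to $G(l)=(\beta^*_l)^2+(\beta^*_{l+s})^2$, $l\in[s]$. With the Cauchy–Schwarz inequality this yields
$$\mathbb E_\sigma\sum_j(\alpha_j^*\beta_{j+\sigma}^*)^2\le g'^2/s+2\delta g'.\tag{5}$$
Now apply Markov's inequality to (4) and (5). With probability at least $1-3\theta/4$,
$$\sum_j\mu_j^2=O\big(\theta^{-3}(g/s+\delta)g\big)=O(\theta^5g).\tag{6}$$

Finally, fix $\sigma$ and let $\Lambda=\prod_j(1+\mu_j\chi_j)$, which is almost surely positive. Conditioning on one index at a time, from the last to the first, shows that
$$\mathbb E\Big[\Lambda\Big/\prod_j(1+\mu_j^2)\Big]=1,\qquad \mathbb E\big[\mathbf 1_{Z=z}/\Lambda\ \big|\ U\big]\le2^{-s}\quad\text{for every }z.$$
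The second bound implies $\mathbb E[2^sp_\sigma(Z|U)/\Lambda]\le1$. Two more applications of Markov's inequality show that, with probability at least $1-\theta/4$,
$$2^sp_\sigma(Z|U)\le(8/\theta)\Lambda\le(8/\theta)^2\exp\Big(\sum_j\mu_j^2\Big).$$
Together with (6), this proves the lemma. ∎

We next construct a coarse sorter, whose loss is a small constant fraction of the length.

**Lemma 6.** *For each fixed $a\ge1$, $\mathrm{Sort}(a,O(\log T),O(1))$ holds.*

*Proof:* Let $\gamma=2^{-a-1}$. Constants in this proof may depend on $\gamma$. We claim that for large $L$ there are a $\kappa=\Omega(L)$ and a list of $T^{O(1)}$ permutations with $O(1)$ splits such that, whenever $|S|\le2^{(1-\gamma)L}$, some member satisfies
$$|\Phi(S)\bmod2^{L-\kappa}|\ge2^{-\gamma\kappa-O(1)}|S|.\tag{7}$$

The claim implies the lemma. Starting with $L'=L$, apply it to the set of current $L'$-prefixes and decrease $L'$ by the corresponding $\kappa$. Repeat while $L'>k+\gamma L$. This takes $O(1)$ steps and loses at most $\gamma L+O(1)$. Passing to $k$-prefixes loses at most another $\gamma L$. For bounded $L$, the identity is a suitable sorter.

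To prove the claim, take a large constant $t$ and a much larger constant $t'$. Cut out $t'$ blocks of $s=\lfloor L/(t'+1)\rfloor$ digits each, and a further block $u$ of $\kappa=\lfloor\gamma s/16\rfloor$ digits. Our list consists of the maps (1) for every choice of $t$ of the $t'$ blocks and every choice of shifts in $[s]$ from Fact 3. Here $\delta$ is a small constant.

Let $v$ be uniform on $S$, and reveal the $t'$ blocks in a random order. The expected conditional entropies of successive blocks are non-increasing, and their sum is at most $\log|S|$. Consider the term with index $t'-t+1$. It shows that some choice of blocks $A_1,\dots,A_t$ satisfies
$$\frac1t\sum_iH(A_i|V)\le\frac{\log|S|}{t'-t+1}\le(1-\gamma/2)s.$$
Predict the conditionally more likely value of each digit. The error probability is at most half the conditional entropy, so $\frac1{ts}\sum_i|M_i(v)|$ has mean at most $1/2-\gamma/4$. It is therefore at most $1/2-\gamma/8$ on at least a $\gamma/4$ fraction of $S$.

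Fix such a $v$. Vote $i$ at position $j$ is correct unless $(j+\sigma_i)\bmod s$ lies in $M_i(v)\cup[\kappa]$. The average $G$ of the indicators of these $t$ sets has mean at most $1/2-\gamma/16$. By (2), we have $\mathbb E_\sigma G(j+\sigma)\le1/2-\gamma/32$ for all but $(32\delta/\gamma)^2s$ values of $j$. At each of the other positions, Chebyshev's inequality bounds the probability of a wrong majority by $256/(t\gamma^2)$.

Choose $0<\zeta<1/2$ with $(3/(2\zeta))^{2\zeta}\le2^\gamma$. For large $t$ and small $\delta$, we get $\mathbb E|E(v)|\le\zeta\kappa$. Hence some choice of shifts gives $|E(v)|\le2\zeta\kappa$ on at least a $\gamma/8$ fraction of $S$. Fact 2 now gives (7). ∎

The next lemma is the central step. It runs Lemmas 4 and 5 on many disjoint windows of digits, all of which share one choice of shift indices.

**Lemma 7.** *There is an absolute constant $b_0$ such that, if $b_0\le b\le a\le T$ and $\mathrm{Sort}(20b,\lambda,R)$ holds, then $\mathrm{Sort}(a,\lambda',R')$ holds with*
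$$\lambda'=O\big(T+a\lambda/b+a(b+\log T)\big),\qquad R'=O\big(a(R+a)/b\big).$$

*Proof:* Let $S\subseteq[2^L]$ be non-empty with $|S|\le2^k$, and put $m=\lceil\log|S|\rceil\le k$. We repeatedly permute the values in windows of digits and discard elements. Call the current set $S'$.

Let $2^{F(c)}$ be the largest number of elements of $S'$ with a common $c$-prefix. Set $F(c)=F(0)$ for $c<0$ and $F(c)=0$ for $c>L$. Then $F(c)$ is non-increasing and $F(c)+c$ is non-decreasing. It follows that
$$\Delta(w)=\max\{F(m+w),\ F(m-w)-w\}$$
is non-increasing for $w\ge0$. Also $\Delta(0)\le L$, and $\Delta(w)=0$ for $w\ge L$. Discarding elements never increases $F$. Permuting the values in the digit window $[c_1,c_2)$ leaves $F(c)$ unchanged unless $c_1<c<c_2$. Our aim is to make $\Delta(0)=F(m)$ small.

*The schedule.* Let $J=\lceil a/b\rceil+1$ and $G=C(a\lambda/b+a(b+\log T))$, where $C$ is a large absolute constant. For $0\le j\le J$ and $t=0,1,\dots$, put
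$$g_j=2^{-jb}L+2^{(J-j)b}G,\qquad \bar w_j(t)=2^j(0.95)^tL,\qquad w_j(t)=\lceil\bar w_j(t)\rceil.$$
Note that $g_{j-1}=2^bg_j$. Call an index $j\ge1$ *active* at time $t$ if $\bar w_j(t)>2^{18b}g_j$. The active indices form a shrinking final segment of $\{1,\dots,J\}$, which is empty after $O(Jb)=O(a)$ steps.

At each time $t$, we first *retire* the inactive indices that have not yet been retired, in increasing order. If an active index remains, we then make a *move* and pass to time $t+1$. Both operations are described below.

For active $j$, put
$$\theta_{j,t}=\max\big\{(12g_{j-1}/\bar w_j(t))^{1/8},\ 2^{-2b}/T\big\}.$$
The first entry of the maximum is at most $2^{-2b}$, and it varies geometrically in both $j$ and $t$. Summing over active pairs gives
$$\sum_j\theta_{j,t}=O(2^{-2b}),\qquad\sum_t\theta_{j,t}=O(2^{-2b}).\tag{8}$$
So, if $b_0$ and $C$ are large, every index $j$ not yet retired at time $t$ satisfies
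$$d_j(t):=\sum_{t'<t}\big(5\theta_{j,t'}g_{j-1}+2\log(8/\theta_{j,t'})\big)\le g_j/2+G/2\le g_j.$$

Let $i$ be the last retired index, with $i=0$ initially. We maintain three invariants:

1. $\Delta(0)\le4g_i$.
2. $\Delta(w_j(t))\le d_j(t)$ for all $j>i$.
3. $|S'|\ge2^{-t-i\lambda}|S|$, and in particular $\log|S'|\ge m-G$.

All three hold at the start.

*Retiring $j$.* Take $c_1=\max(0,m-w_j(t))$ and $c_2=\min(L,m+w_j(t))$. Invariant 2 gives $F(c_1)\le m-c_1+g_j$ and $F(c_2)\le g_j$. Since $j$ is inactive, $c_2-c_1\le2^{19b}g_j$. The given $(c_2-c_1,\,m-c_1)$-sorter therefore has loss at most $2^{-b}g_j+\lambda\le g_j$.

For each $c_1$-prefix, apply Fact 1, with $g'=g_j$, to the window values that occur with this prefix. This assigns a member of the sorter to every element of $S'$. Some member is assigned to at least a $2^{-\lambda}$ fraction of $S'$. Apply that member to the window and discard all other elements.

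Each $m$-prefix now extends to at most $\lceil2^{2g_j}\rceil$ different $c_2$-prefixes. Hence $F(m)\le3g_j+1\le4g_j$. The window lies between the positions $m\pm w_{j'}(t)$ for all $j'>j$, so all three invariants persist.

*Moving.* Invariants 1 and 2 give $\Delta(w_{j-1}(t))\le4g_{j-1}$ for every active $j$. Each active $j$ has an upper and a lower window,
$$\big[m+w_{j-1}(t),\ \min(L,m+w_j(t))\big),\qquad\big[\max(0,m-w_j(t)),\ m-w_{j-1}(t)\big).$$
We use the upper window only if $m+w_j(t+1)<L$, and the lower window only if $m-w_j(t+1)>0$. When a window is unused, the corresponding half of invariant 2 is automatic at time $t+1$.

The used windows are disjoint, and none has $m$ in its interior, so invariant 1 is preserved. Each has length $L'\ge w_j(t+1)-w_{j-1}(t)\ge0.44\,\bar w_j(t)$. Consequently
$$\lfloor L'/7\rfloor\ge w_j(t)-w_j(t+1).\tag{9}$$
Moreover, (3) holds for the length $L'$ with $g=5g_{j-1}$, $\theta=\theta_{j,t}$ and the common value $\delta=2^{-16b}T^{-9}$.

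Choose one random triple of indices in $[D]^3$, and use it to select the shifts in every window. Lower windows use only the first index. Here $\log D=O(b+\log T)$.

In an upper window $[c_1,c_2)$, at most $2^{F(c_1)}\le2^g$ values occur with each $c_1$-prefix. Apply Lemma 4 to each of these sets, and discard the elements that it excludes. With $s=\lfloor L'/7\rfloor$, the new value of $F(c_2-s)$ is at most
$$F(c_2)+\theta g\le d_j(t+1).$$

In a lower window $[c_1,c_2)$, let $U$ and $W$ be the $c_1$-prefix and the window value of a uniform element of $S'$, taken before the move. Then
$$H(W|U)\ge\log|S'|-F(c_2)-c_1\ge L'-4g_{j-1}-G\ge L'-g.$$
Apply Lemma 5, and discard the elements that violate its bound. With $s=\lfloor L'/3\rfloor$, the new value of $F(c_1+s)$ is at most
$$F(c_1)-s+\theta g+2\log(8/\theta)\le m-(c_1+s)+d_j(t+1).$$

Neither bound is harmed by the permutations or discards in the other windows. By (9) and monotonicity, invariant 2 holds at time $t+1$. By (8), the expected fraction of $S'$ discarded over all windows is at most $1/2$. Some triple therefore preserves invariant 3.

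*The resulting list.* After $J$ is retired, $S'$ has at least $2^{-4g_J}|S'|\ge2^{-5g_J}|S|$ distinct $m$-prefixes. It has at least as many distinct $k$-prefixes. The loss is thus at most $5g_J\le2^{-a}L+5G$.

The windows depend on $S$ only through $m$. The composite permutation is therefore specified by $m$, one sorter member per retirement, and one triple per move. We list all such choices. The logarithm of their number is
$$O(T)+J\lambda+O(a(b+\log T)).$$
The retirements use $J(R+O(1))$ splits, and each of the $O(a)$ moves uses $O(J)$ splits. Since $J=O(a/b)$, the lemma follows. ∎

**Lemma 8.** *For each fixed integer $d\ge2$, $\mathrm{Sort}\big(T,\ O(T^{2-1/d}),\ O(T^{1+1/d})\big)$ holds.*

*Proof:* Let $b_1=b_0$, and let $b_i=T^{(i-1)/d}$ for $2\le i\le d$. Let $a_i=20b_{i+1}$ for $i<d$, and let $a_d=T$. Start from Lemma 6 with $a=20b_0$, and apply Lemma 7 with $(a,b)=(a_i,b_i)$ for $i=1,\dots,d$. Each ratio $a_i/b_i$ is $O(T^{1/d})$. By induction, the parameters after step $i$ are
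$$\lambda_i=O(T^{1+(i-1)/d}),\qquad R_i=O(T^{(i+1)/d}).$$
Here we use $T^{1/d}\log T=O(T)$ and $(2i-1)/d\le1+(i-1)/d$. ∎

We now connect programs with samples. Let $\psi(t)=\exp(-1/(1-16t^2))$ for $|t|<1/4$, and let $\psi(t)=0$ otherwise. Put
$$\phi=\psi*\psi/\|\psi\|_2^2,\qquad \hat\phi(u)=\int\phi(t)e(-ut)\,dt.$$
Then $0\le\phi\le\phi(0)=1$, and $\phi$ vanishes outside $(-1/2,1/2)$. The transform $\hat\phi$ is non-negative. It is at least some $c_0>0$ on $[-1,1]$, because $\cos(2\pi ut)>0$ for $|u|\le1$ and $|t|<1/4$. We also use the classical estimate $\hat\phi(u)=O(e^{-c\sqrt{|u|}})$, with $c>0$, for this bump function (see [17]).

Let $\langle s\rangle$ denote an integer nearest to $s$. For integers $v$ and $Q\ge1$ and real $s$, Poisson summation gives
$$\sum_{\rho\equiv v\ (\mathrm{mod}\ Q)}\hat\phi(\rho/Q)\,e(s\rho/Q)=\phi(s-\langle s\rangle)\,e(\langle s\rangle v/Q).\tag{10}$$
Taking $s=0$ shows that the weights $\hat\phi(\rho/Q)$ form a probability distribution on the residue class of $v$.

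**Lemma 9.** *Let $\Phi$ be a program with at most $R$ splits, where $R\ge1$, and let $h(\omega)=\Phi(\omega)\bmod M$. There are probability distributions $P(\cdot|\omega)$ on $[M]$, numbers $a_j\in[0,1]$ and integers $t_j$ such that*
$$\sum_{\beta\in[M]}P(\beta|\omega)\,e(j\beta/M)=a_j\,e(t_j\omega/N)\qquad(j\in[M],\ \omega\in[N]).\tag{11}$$
*For each $0<\xi<1/2$ there are also weights $0\le P'\le P$ with*
$$P'(h(\omega)|\omega)\ge c_0^{R+1},\qquad\sum_\beta(P-P')(\beta|\omega)\le\xi.$$
*For a given $\omega$, all non-zero weights $P'(\beta|\omega)$ can be found from $(\log(2R/\xi))^{O(R)}$ runs of the program.*

*Proof:* First split $\omega$ by $N$, and pass only the remainder to $\Phi$. Now randomize every split. When $v$ is split by $Q$, choose $\rho\equiv v\pmod Q$ with probability $\hat\phi(\rho/Q)$, and take the quotient $(v-\rho)/Q$. All registers remain integers. Let $P(\cdot|\omega)$ be the law of the output modulo $M$.

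Every register of $\Phi$ is a fixed rational linear form in the remainders chosen so far. The left side of (11) is therefore the expectation of $e(\cdot)$ at such a form. Average over the last remainder using (10). The result is a factor in $[0,1]$, independent of $\omega$, times $e(\cdot)$ at a fixed linear form in the earlier remainders. Continue backwards. The initial split by $N$ leaves $e(t_j\omega/N)$ with $t_j$ an integer. This proves (11), and it computes $a_j$ and $t_j$ in time polynomial in the size of the program.

Define $P'$ by counting only the runs in which every split has $|\rho|\le K_0Q$, where $K_0=C\log^2(2R/\xi)$ and $C$ is large. By the decay of $\hat\phi$, the omitted runs have total probability at most $\xi$. At most $(2K_0+1)^{R+1}$ runs remain. They include the ordinary run, whose probability is at least $c_0^{R+1}$. ∎

The last lemma is a version of the prime hashing of [2], [3]. It is moved to the grid by a window as in [4], and it locates frequencies by phases as in [5]. We include the short proof.

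**Lemma 10.** *For each $\ell\ge2$, one can construct a set $Y\subseteq[N]$ in time $(\ell n)^{O(1)}$ with the following property. Given $f_v(\tau)$ for all $\tau\in Y$, each with error at most $\nu$, one can compute in time $(\ell n)^{O(1)}$ a sparse vector $\tilde v$ with*
$$\|v-\tilde v\|_\infty\le C_0(\|v\|_1/\ell+\nu),$$
*where $C_0$ is an absolute constant.*

*Proof:* Put $y_\rho=v_{\rho\bmod N}\,\hat\phi(\rho/N)$ for $\rho\in\mathbb Z$. By (10),
$$\sum_\rho y_\rho\,e(\rho t)=\phi(Nt-\langle Nt\rangle)\,f_v(\langle Nt\rangle).$$
So one grid sample evaluates this sum at any real $t$, with error at most $\nu$. We have $\|y\|_1=\|v\|_1$, and the terms with $|\rho|>\ell N$ contribute $O(\|v\|_1/\ell)$ to this norm.

Let $q$ range over the first $\lceil\ell\log(2\ell N)\rceil$ primes. Let $t$ range over $0,2^{-1},\dots,2^{-n}$. Evaluate the sum at $t+j/q$ for $j\in[q]$, and take a DFT of length $q$. For each residue $r$ this gives a value $G_{q,r}(t)$ within $\nu$ of $\sum_{\rho\equiv r\ (\mathrm{mod}\ q)}y_\rho e(\rho t)$. For $\omega\in[N]$ it follows that
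$$|G_{q,\omega}(t)-y_\omega e(\omega t)|\le\nu+\sum_{\rho\equiv\omega\ (\mathrm{mod}\ q),\ \rho\ne\omega}|y_\rho|.$$
A non-zero difference $\rho-\omega$ with $|\rho|\le\ell N$ is divisible by at most a $1/\ell$ fraction of our primes. The mean of the right side over $q$ is therefore at most some $\Gamma=\nu+O(\|v\|_1/\ell)$.

Suppose that $|y_\omega|>10\Gamma$. Then, for some $q$, the phases of the ratios $G_{q,\omega}(2^{-i})/G_{q,\omega}(0)$ give every $\omega/2^i$ modulo 1 with error less than $1/4$. These determine the digits of $\omega$ from the lowest upwards. Run this decoding for every pair $(q,r)$ to get a list of candidates in $[N]$.

For a candidate $\omega$, let $\tilde v_\omega$ be the mean of $G_{q,\omega}(0)$ over $q$, divided by $\hat\phi(\omega/N)$. Set all other entries to zero. Every entry then has error at most $10\Gamma/c_0$. ∎

## IV. RUNTIME AND MEASUREMENT BOUNDS

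Fix $0<\epsilon\le1$ and an integer $d\ge2$. Constants may now depend on both. Let $1\le B\le N$ and $0<\eta\le1/2$, and suppose that every sample has error at most $\nu$. The algorithm does not need to know $\nu$.

*The samples.* Put $k=\min(n,\lceil\log2B\rceil)$ and $M=2^k\le4B$. Lemma 8 gives an $(n,k)$-sorter with loss $\lambda+1$ and at most $2^\lambda$ members, each with at most $R$ splits, where
$$\lambda=O(T^{2-1/d}),\qquad R=O(T^{1+1/d}).$$
Each member defines a hash function $h:[N]\to[M]$. Take $P_h,P'_h,a_{h,j},t_{h,j}$ from Lemma 9, with $\xi$ to be chosen below. Set
$$p=c_0^{R+1},\qquad K=\Big\lceil\frac{2^{2\lambda+6}}{p\epsilon}\Big\rceil,\qquad\ell=\Big\lceil\frac{32C_02^\lambda K}{p\epsilon}\Big\rceil,$$
and take $Y$ from Lemma 10. Since $d\ge2$, each of $1/p$, $K$, $\ell$ and $|Y|$ is $2^{O(T^{2-1/d})}$. We sample $f_x$ on
$$\Omega=\{(t_{h,j}+\tau)\bmod N\ :\ h,\ j\in[M],\ \tau\in Y\},\qquad|\Omega|\le2^\lambda M|Y|.\tag{12}$$

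For a vector $r$, define the *bucket vectors* $r^{h,\beta}$ by $r^{h,\beta}_\omega=r_\omega P'_h(\beta|\omega)$. They satisfy
$$\sum_{h,\beta}\|r^{h,\beta}\|_1\le2^\lambda\|r\|_1.\tag{13}$$
By (11),
$$\frac1M\sum_{j\in[M]}e(-j\beta/M)\,a_{h,j}\,f_x(t_{h,j}+\tau)=\sum_\omega x_\omega P_h(\beta|\omega)\,e(\omega\tau/N).$$
Thus one FFT for each pair $(h,\tau)$ approximates $f_{x^{h,\beta}}(\tau)$ for all $\beta$. Summed over $\beta$, the error due to noise is at most $\sqrt M\nu$, by Parseval's identity. The error due to replacing $P_h$ by $P_h'$ is at most $\xi\|x\|_1$. If $\nu_{h,\beta}$ denotes the largest error over $\tau\in Y$, then
$$\Xi:=\sum_{h,\beta}\nu_{h,\beta}\le2^\lambda|Y|\big(\sqrt M\nu+\xi\|x\|_1\big).\tag{14}$$

*The algorithm.* Start with $z=0$. Repeat the following round $\lceil\log(2/\eta)\rceil$ times, writing $r=x-z$ for the current residual.

1. Compute $f_{z^{h,\beta}}$ on $Y$ from the weights $P_h'$, and subtract it from the stored values. This gives $f_{r^{h,\beta}}$ on $Y$ with error at most $\nu_{h,\beta}$.
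2. Apply Lemma 10 in each bucket $(h,\beta)$. Keep the $K$ largest non-zero entries of its output $\tilde v$, or all of them if there are fewer.
3. For each kept $\omega$ with $h(\omega)=\beta$, propose the value $\tilde v_\omega/P'_h(\beta|\omega)$ for $r_\omega$.
4. Form $u$ by adding to $z$ one proposed value for each proposed frequency. Replace $z$ by the $B$ largest entries of $u$.

*The error.* Let $\Gamma_{h,\beta}=C_0(\|r^{h,\beta}\|_1/\ell+\nu_{h,\beta})$ be the error bound of Lemma 10 in bucket $(h,\beta)$. Let $A$ be the set of proposed frequencies. Each bucket makes at most $K$ proposals, each with error at most $\Gamma_{h,\beta}/p$. Whichever proposals are chosen in step 4,
$$\|(x-u)_A\|_1\le\frac Kp\sum_{h,\beta}\Gamma_{h,\beta}.\tag{15}$$

Let $S_0$ index the $B$ largest entries of $x$, and put $S=S_0\cup\operatorname{supp}z$. Then $|S|\le2^k$. Fact 1 assigns each $\omega\in S$ to a bucket $(h,h(\omega))$, with at most $2^{\lambda+2}$ frequencies per bucket.

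Suppose that $\omega\in S\setminus A$ is assigned to $(h,\beta)$. Then $\omega$ was not kept in that bucket. Either $\tilde v_\omega=0$, or $K$ other entries of $\tilde v$ are at least as large. In the second case, one of those $K$ entries has true size at most $\|r^{h,\beta}\|_1/K$. In both cases,
$$p|r_\omega|\le|r^{h,\beta}_\omega|\le\|r^{h,\beta}\|_1/K+2\Gamma_{h,\beta}.$$
Sum this over $S\setminus A$ and add (15). Using (13) and the choices of $K$ and $\ell$, we obtain
$$\mathcal E:=\|(x-u)_{S\cup A}\|_1\le\frac\epsilon{16}\|r\|_1+\frac{2K}p\sum_{h,\beta}\Gamma_{h,\beta}\le\frac\epsilon8\|r\|_1+\frac{2C_0K}p\,\Xi.$$

The vector $u$ is supported on $S\cup A$. Let $S_1\subseteq S\cup A$ index its $B$ largest entries. Then
$$\|x_{S_1}\|_1\ge\|u_{S_1}\|_1-\mathcal E\ge\|u_{S_0}\|_1-\mathcal E\ge\|x_{S_0}\|_1-2\mathcal E.$$
The new residual therefore satisfies
$$\|x-u_{S_1}\|_1\le\mathrm{tail}_B(x)+3\mathcal E\le\mathrm{tail}_B(x)+\frac\epsilon2\|r\|_1+\frac{6C_0K}p\,\Xi.$$
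Iterating this inequality, the final output satisfies
$$\|x-z\|_1\le(1+\epsilon)\,\mathrm{tail}_B(x)+\frac\eta2\|x\|_1+\frac{12C_0K}p\,\Xi.$$
Choose $\xi=\eta\,2^{-CT^{2-1/d}}$ with $C$ large. By (14), the contribution of $\xi$ to the last term is then at most $\eta\|x\|_1/2$. The set $\Omega$ does not depend on $\xi$. With (12), this proves our main result.

**Theorem 11.** *Fix $0<\epsilon\le1$ and an integer $d\ge2$. For all $N\ge4$ and $1\le B\le N$, the construction above gives a set of at most*
$$B\exp\big(O((\log\log N)^{2-1/d})\big)$$
*sample points of the form $2\pi\tau/N$. Let $f$ be any $N$-bandwidth signal, sampled at these points with errors at most $\nu$. For any $0<\eta\le1/2$, the deterministic algorithm above returns a $B$-sparse vector $z$ with*
$$\|\hat f-z\|_1\le(1+\epsilon)\,\mathrm{tail}_B(\hat f)+\eta\|\hat f\|_1+\nu\sqrt B\,\exp\big(O((\log\log N)^{2-1/d})\big).$$
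*In particular, $d=2$ gives $B\exp(O((\log\log N)^{3/2}))$ samples.*

We turn to the runtime. Constructing the sorter and $\Omega$, and computing the initial FFTs, takes $B\,2^{O(T^{2-1/d})}$ operations. Each round makes at most $2^\lambda M$ calls to Lemma 10. It also needs the weights $P'_h(\cdot|\omega)$ for at most $2^\lambda(B+MK)$ pairs $(h,\omega)$, and it uses each weight at most $|Y|$ times. Since $\log(2R/\xi)=O(\log(N/\eta))$, Lemma 9 lists the weights for one pair in $(\log(N/\eta))^{O(R)}$ operations. There are $O(\log(1/\eta))$ rounds. This gives the following bound.

**Theorem 12.** *The algorithm of Theorem 11, including the construction of its sample set, has runtime*
$$B\exp\big(O((\log\log N)^{2-1/d})\big)\cdot\big(\log(N/\eta)\big)^{O((\log\log N)^{1+1/d})}.$$
*If $\eta\ge N^{-C}$ for a fixed $C$, this is $B\exp(O((\log\log N)^{2+1/d}))$. For $d=2$ it is then $B\exp(O((\log\log N)^{5/2}))$.*

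Consider the case $B=\Theta(N^\alpha)$ emphasized in [1], at inverse polynomial accuracy. Both the sample count and the runtime fall from $B^{2+o(1)}$ to $B^{1+o(1)}$. The exponent 1 is optimal, because at least $B$ samples are necessary. Our bounds are sublinear in $N$ for every $\alpha<1$, whereas the quadratic bounds require $\alpha<1/2$. More generally, with $d=2$ the sample bound is below $B^2$ as soon as $B\ge\exp(C(\log\log N)^{3/2})$ for a suitable constant $C$.

## V. SAMPLING: EXACTLY SPARSE SIGNALS AND LIMITATIONS

Suppose, as in [1], that $f$ has exactly $B$ non-zero frequencies. Then $\mathrm{tail}_B(\hat f)=0$. Since $\eta$ is arbitrary and $\Omega$ is fixed, exact samples on $\Omega$ determine $f$.

Suppose also that the ratio between the largest and smallest non-zero coefficients is at most a fixed power of $N$. An inverse polynomial $\eta$ then makes the error in Theorem 11 smaller than the smallest coefficient. The algorithm therefore identifies all $B$ frequencies exactly, and it finds their coefficients to any prescribed inverse polynomial relative accuracy. This remains true when each sample is known to only $O(\log N)$ bits relative to $\|\hat f\|_1$.

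The result has several limitations.

- DSFT is exact in exact arithmetic for every dynamic range. Our runtime grows with the requested accuracy, although our sample count does not.
- Our $\ell_1$ guarantee is of the type proved in [8]. It is weaker than the $\ell_2/\ell_1$ and $\ell_\infty/\ell_1$ guarantees of [3]–[5]. The $\ell_\infty/\ell_1$ guarantee is known to require quadratically many samples (see [5]).
- The set $\Omega$ is not constructed as a union of a few equally spaced grids. We make no claim about the number of low-rate converters studied in [1].
- The implied constants are large, and the improvement is asymptotic.

## VI. CONCLUSION

We have shown that $B\exp(O((\log\log N)^{3/2}))$ explicit grid samples suffice for stable deterministic $B$-term Fourier approximation in $\ell_1$, for every bandwidth $N$. At inverse polynomial accuracy the runtime is $B\exp(O((\log\log N)^{5/2}))$. Increasing $d$ brings the exponent $5/2$ arbitrarily close to 2, at the price of more samples.

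The exponent $3/2$ comes from Lemma 7. With $a=T$, that lemma spends about $Tb$ bits on the choice of shifts and uses about $T^2/b$ splits, and these two costs balance at $b=\sqrt T$. We do not know whether an explicit set of $B\,\mathrm{polylog}(N)$ samples can give the same guarantee.
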